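# A short proof of the optimal parameter choice in the augmented weighted Tchebycheff method for discrete bicriteria problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two nondominated points of a bicriteria problem with integer outcomes are known, and that the box between them is searched with an augmented weighted Tchebycheff norm centered at their local ideal point. Dächert, Gorski and Klamroth (2012) found the exact threshold for the augmentation parameter $\rho$ below which suitable weights guarantee that a nonempty box is recognized. Their proof rests on a geometric analysis of contour lines, differential calculus and several case distinctions.

We prove their theorem by adding two linear inequalities and solving a third. The argument covers all admissible weights at once and shows that the extremal parameters are unique. It also gives the threshold for separating the integer points of a box at the origin, with sides at least 2, from the other nonnegative integer points in any number of criteria.

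*Keywords:* Augmented weighted Tchebycheff norm; Discrete bicriteria optimization; Optimal parameter choice

## 1. Introduction

Weighted Tchebycheff scalarizations can reach unsupported nondominated points, which makes them a standard tool in discrete multicriteria optimization. Their optimal solutions may, however, be only weakly nondominated. Steuer and Choo [9] removed this defect by adding the $l_1$-norm with a factor $\rho>0$. A very small factor is lost in the tolerances of a solver, whereas a large one can hide nondominated points.

For two integer-valued criteria, Dächert, Gorski and Klamroth [4] determined exactly how large $\rho$ may be. This paper gives an elementary proof of their result.

### 1.1. Terminology and definitions

We work in the outcome space and consider the problem

$$\min\; z=(z_1,\dots,z_k)\quad\text{s.t.}\quad z\in Z,$$

where $Z\subseteq\mathbb Z^k$ is nonempty and bounded from below. A point $z$ *dominates* $z'$ if $z\le z'$ componentwise and $z\ne z'$. The points of $Z$ that no point of $Z$ dominates form the *nondominated set* $Z_E$. The *local ideal point* of two points is their componentwise minimum.

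We call parameters $(w,\rho)$ *admissible* if $\rho\ge0$, $\sum_i w_i=1$, and $w_i\ge0$ and $w_i+\rho>0$ for all $i$. They define the *augmented weighted Tchebycheff norm*

$$\|z\|=\|z\|_\rho^w:=\max_i w_i|z_i|+\rho\sum_i|z_i|.$$

This norm is nondecreasing in each $|z_i|$, and strictly increasing if $\rho>0$. For a reference point $s$, the associated scalarization is

$$\min\;\|z-s\|_\rho^w\quad\text{s.t.}\quad z\in Z. \tag{1}$$

### 1.2. Literature review

The weighted Tchebycheff scalarization goes back to Bowman [2]. Steuer and Choo [9] introduced the augmented version and bounded $\rho$ in terms of the nondominated set, which is usually unknown in advance. Sayın and Kouvelis [8] and Ralphs et al. [7] enumerate the nondominated set of a bicriteria problem by searching between neighboring points. They choose weights that give both neighbors the same weighted Tchebycheff norm. The numerical difficulties caused by a fixed $\rho$ are reported in [7].

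The closest work is that of Dächert, Gorski and Klamroth [4]. The test point $\bar z$ used below, the family of balanced weights, and the parameter formulas in Theorem 2.3 and Corollaries 2.4 and 2.5 are theirs. Their proof first studies the curve traced by the kink of a contour line. It then varies the two axis intercepts of that line over a square, divides the square along a second curve, and examines partial derivatives on each part. Boxes with equal sides are treated separately, and some computations use computer algebra. We know of no simpler earlier proof.

Dächert's dissertation [3, Chapter 4] returns to the subject and also considers a generalized augmented norm. According to [5], it provides adaptive parameters for more than two criteria. We have not compared that chapter with the present text in detail, and we claim no priority for the extension in Section 3. Holzmann and Smith [6] treat any number of criteria with a modified augmented norm. Bauß and Stiglmayr [1] use augmented Tchebycheff scalarizations within bi-objective branch and bound.

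### 1.3. Goals and outline

Our goal is a short proof of the main result of [4], namely its Theorems 2.7, 2.10 and 2.11 with the parameter values of its Table 1. For a box with sides $x\ge y\ge2$, $x>2$, and the local ideal point as reference point, the threshold is

$$\rho^*=\frac{x}{x^2+xy-3x-y}.$$

The new step is to fix $\rho$ and compare weights. For fixed $\rho$, no weights do better than those giving the two known points the same norm. What remains is one linear inequality in $\rho$.

Section 2.1 sets up the question, and Section 2.2 contains the whole proof. Sections 2.3–2.5 recover the original statements, the practical parameter values and the correctness of the enumeration algorithm. Section 3 treats more than two criteria, and Section 4 concludes. No result from the literature is used in the proofs.

## 2. Parameters of the augmented weighted Tchebycheff norm

Throughout this section $k=2$.

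### 2.1. Parameters guaranteeing completeness

Take two distinct nondominated points and translate their local ideal point to the origin, which serves as the reference point $s$. The two points become $z^1=(0,y)$ and $z^2=(x,0)$. Every nondominated point between them belongs to the box

$$B:=\{z\in Z:\ z_1<x,\ z_2<y\}.$$

A point of $B$ with $z_1\le0$ would dominate $z^1$, and one with $z_2\le 0$ would dominate $z^2$. Hence

$$B\subseteq[1,x-1]\times[1,y-1]. \tag{2}$$

In particular, $B$ is empty unless $x,y\ge2$, which we assume from now on. Following [4], put $\bar z:=(x-1,y-1)$. We define the *margin* of admissible parameters as

$$\delta(w,\rho):=\min\{\|z^1\|,\|z^2\|\}-\|\bar z\|.$$

Condition (8) of [4] reads $\delta>0$. It is exactly what a search of $B$ requires when nothing else is known about $Z$.

**Lemma 2.1.** *Let $(w,\rho)$ be admissible.*

*(a) If $\delta(w,\rho)>0$ and $B\ne\emptyset$, then every optimal solution of (1) lies in $B$. If also $\rho>0$, then every optimal solution is nondominated.*

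*(b) If $\delta(w,\rho)\le0$ and $Z=\{z^1,\bar z,z^2\}$, then $z^1$ or $z^2$ is optimal for (1), although $\bar z\in B$ is nondominated.*

**Proof.** By (2), points of $B$ have norm at most $\|\bar z\|$. Any other point of $Z$ has $z_1\ge x$ or $z_2\ge y$, and so has norm at least $\min\{\|z^1\|,\|z^2\|\}$. This gives the first claim in (a). A point of $Z$ dominating some $z\in B$ also lies in $B$. It is positive by (2), so for $\rho>0$ its norm is smaller than that of $z$. This gives the second claim. Part (b) follows from the definition of $\delta$. □

Part (a) holds, with the same proof, for any reference point $s$ below the local ideal point, such as the global ideal point. One then takes $x=z^2_1-s_1$ and $y=z^1_2-s_2$ and computes the margin from $(0,y)$, $(x,0)$ and $(x-1,y-1)$.

### 2.2. Optimal parameter choice

In Sections 2.2–2.4, the numbers $x,y\ge2$ need not be integers. The three norms in the margin are

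$$\|z^2\|=(w_1+\rho)x,\qquad \|z^1\|=(w_2+\rho)y, \tag{3}$$

$$\|\bar z\|=\max\{(w_1+\rho)(x-1)+\rho(y-1),\ (w_2+\rho)(y-1)+\rho(x-1)\}. \tag{4}$$

Since $w_1+w_2=1$, the two values in (3) agree if and only if $w$ is the vector of *balanced weights*

$$w(\rho):=\Big(\frac{\alpha(\rho)}{x}-\rho,\ \frac{\alpha(\rho)}{y}-\rho\Big),\qquad\text{where}\quad \alpha(\rho):=\frac{(1+2\rho)\,xy}{x+y}. \tag{5}$$

Their common value is then $\alpha(\rho)$.

**Lemma 2.2.** *All admissible parameters satisfy*

$$\delta(w,\rho)\le\min\Big\{\frac{\alpha(\rho)}{x}-\rho(y-1),\ \frac{\alpha(\rho)}{y}-\rho(x-1)\Big\}, \tag{6}$$

*with equality if and only if $w=w(\rho)$.*

**Proof.** Let $m:=\min\{\|z^1\|,\|z^2\|\}$. By (3),

$$w_1+\rho\ge \frac mx,\qquad w_2+\rho\ge\frac my. \tag{7}$$

Substituting (7) into (4) gives

$$\delta=m-\|\bar z\|\le\min\Big\{\frac mx-\rho(y-1),\ \frac my-\rho(x-1)\Big\}.$$

Adding the two inequalities in (7) gives $m\le\alpha(\rho)$, and (6) follows. If $w=w(\rho)$, every step is an equality. Otherwise one inequality in (7) is strict, so $m<\alpha(\rho)$ and (6) is strict. □

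By symmetry we may assume $x\ge y$.

**Theorem 2.3.** *Let $x\ge y\ge2$ and $x>2$. Put $D:=x^2+xy-3x-y$ and $\rho^*:=x/D$.*

*(a) For $0\le\rho\le\rho^*$, the parameters $(w(\rho),\rho)$ are admissible. Their margin is positive if $\rho<\rho^*$ and zero if $\rho=\rho^*$.*

*(b) All admissible parameters with $\delta(w,\rho)\ge0$ satisfy $\rho\le\rho^*$, and $\rho=\rho^*$ forces $w=w(\rho^*)$.*

*The extremal weights and level are*

$$w(\rho^*)=\Big(\frac{xy-x-y}{D},\ \frac{x(x-2)}{D}\Big),\qquad \alpha(\rho^*)=\frac{xy(x-1)}{D}. \tag{8}$$

**Proof.** We have $D=(x-2)(x+y-1)+(y-2)>0$. The two terms on the right of (6) are positive multiples of $\alpha(\rho)-\rho x(y-1)$ and $\alpha(\rho)-\rho y(x-1)$. As $x\ge y$, the smaller of these two numbers is

$$\alpha(\rho)-\rho y(x-1)=\frac{y}{x+y}\,(x-\rho D). \tag{9}$$

Thus the right side of (6) has the sign of $\rho^*-\rho$, and Lemma 2.2 gives (b).

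For $0\le\rho\le\rho^*$, both terms in (6) are nonnegative. By (5), this says that $w_1(\rho)\ge\rho(y-2)\ge0$ and $w_2(\rho)\ge\rho(x-2)\ge0$. Also $w_i(\rho)+\rho>0$, so the parameters are admissible, and the equality case of Lemma 2.2 gives (a).

Finally, (9) yields $\alpha(\rho^*)=\rho^*y(x-1)$, and (5) then gives (8). □

By Lemma 2.1, $\rho^*$ is the supremum of the values of $\rho$ for which some weights guarantee a successful search of $B$. The supremum is not attained, since at $\rho^*$ the best weights produce a tie. In the excluded case $x=y=2$ there is no threshold, because $w=(\frac12,\frac12)$ has margin $\frac12$ for every $\rho$.

Table 1 lists the extremal values, which agree with Table 1 of [4]. For example, $x=5$ and $y=3$ give $\rho^*=5/22$ and $w=(7/22,15/22)$, and all three points have norm $60/22$.

**Table 1.** Extremal parameters, with $D=x^2+xy-3x-y$ and $D'=y^2+xy-3y-x$.

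| Case | $w_1$ | $w_2$ | $\rho^*$ | $\alpha$ |
|---|---|---|---|---|
| $x>y\ge2$ | $\frac{xy-x-y}{D}$ | $\frac{x(x-2)}{D}$ | $\frac{x}{D}$ | $\frac{xy(x-1)}{D}$ |
| $x=y>2$ | $\frac12$ | $\frac12$ | $\frac1{2(x-2)}$ | $\frac{x(x-1)}{2(x-2)}$ |
| $y>x\ge2$ | $\frac{y(y-2)}{D'}$ | $\frac{xy-x-y}{D'}$ | $\frac{y}{D'}$ | $\frac{xy(y-1)}{D'}$ |

### 2.3. Formulation in terms of contour lines

The results of [4] are phrased in terms of levels and axis intercepts of contour lines. Parts (a), (b) and (c) below contain, respectively, its Theorem 2.7, its Corollary 2.6, and its Theorems 2.10 and 2.11. The case $y>x$ follows by exchanging the coordinates.

**Corollary 2.4.** *Let $x\ge y\ge2$ and $x>2$.*

*(a) For $\frac{xy}{x+y}\le\alpha<\frac{xy(x-1)}{D}$, the parameters*

$$w_1=\frac{\alpha(y-x)+xy}{2xy},\qquad w_2=\frac{\alpha(x-y)+xy}{2xy},\qquad \rho=\frac{\alpha(x+y)-xy}{2xy}$$

*are admissible and satisfy $\|z^1\|=\|z^2\|=\alpha>\|\bar z\|$.*

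*(b) Admissible parameters place $z^1$, $\bar z$ and $z^2$ on one contour line if and only if $(w,\rho)=(w(\rho^*),\rho^*)$.*

*(c) Let $u,v\in[0,1)$, and let admissible parameters place $(0,y-v)$, $\bar z$ and $(x-u,0)$ on one contour line. Then $\rho\le\rho^*$, with equality if and only if $u=v=0$.*

**Proof.** (a) These formulas are (5), solved for $w$ and $\rho$ in terms of $\alpha$. The stated range of $\alpha$ corresponds to $0\le\rho<\rho^*$, so Theorem 2.3(a) applies.

(b) The three norms agree exactly when $w=w(\rho)$ and $\delta=0$. By Theorem 2.3, this happens only for $\rho=\rho^*$, and it does happen there.

(c) We have $\|z^1\|\ge\|(0,y-v)\|=\|\bar z\|$ and $\|z^2\|\ge\|(x-u,0)\|=\|\bar z\|$. Hence $\delta\ge0$ and $\rho\le\rho^*$. If $\rho=\rho^*$, then $w=w(\rho^*)$, so both inequalities are equalities by (b). This forces $u=v=0$. The converse is (b). □

### 2.4. Parameter choice in practice

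An implementation needs both $\rho>0$ and $\delta>0$. For this purpose, [4, Table 2] moves both intercepts inward by some $u\in(0,1)$. The resulting formulas follow by rescaling.

**Corollary 2.5.** *Let $x\ge y\ge2$, $u\in(0,1)$ and $D_u:=x^2+xy-3x-y+2u(2-u)$. The parameters*

$$w_1=\frac{xy-x-y+u(2-u)}{D_u},\qquad w_2=\frac{(x-u)(x+u-2)}{D_u},\qquad \rho=\frac{(x-u)(1-u)}{D_u}$$

*are admissible and place $(0,y-u)$, $\bar z$ and $(x-u,0)$ on one contour line. They satisfy $\rho>0$ and $\delta>0$.*

**Proof.** Division by $1-u$ maps the three points to $(0,y')$, $(x'-1,y'-1)$ and $(x',0)$, where

$$x':=\frac{x-u}{1-u}\ \ge\ y':=\frac{y-u}{1-u}\ >\ 2.$$

Apply Theorem 2.3 to $x'$ and $y'$. Multiplying the numerators and denominators of $w(\rho^*)$ and $\rho^*$ by $(1-u)^2$ gives the stated values. Since $u>0$, both $z^1$ and $z^2$ lie strictly outside the common contour line, so $\delta>0$. □

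If integer coefficients are preferred and $x,y$ are integers, one may take $\rho=1/(x+y-2)$ with the balanced weights $w=\rho\cdot(y-1,x-1)$. Then

$$(x+y-2)\,\|z\|=\max\{y|z_1|+|z_2|,\ |z_1|+x|z_2|\}.$$

This function equals $xy$ at $z^1$ and $z^2$ and $xy-1$ at $\bar z$, so the margin is positive. Little is lost, since $1/\rho^*=x+y-3-y/x\ge x+y-4$ under the assumptions of Theorem 2.3.

### 2.5. Algorithmic framework

For completeness, we verify the enumeration scheme of [4,7] with these parameters. Start with a list containing the two lexicographic minima of $Z$, which may coincide, and keep it sorted by the first coordinate. While some pair of neighbors in the list is unmarked, process it as follows.

1. Translate the local ideal point of the pair to the origin. If $\min\{x,y\}=1$, mark the pair.
2. Otherwise solve (1) for admissible parameters with $\rho>0$ and $\delta>0$, for instance those of Corollary 2.5. If the solution lies in $B$, insert it into the list. If it does not, mark the pair.

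**Theorem 2.6.** *For every nonempty $Z\subseteq\mathbb Z^2$ that is bounded from below, the procedure terminates with the list $Z_E$.*

**Proof.** By Lemma 2.1 and (2), each inserted point is nondominated, and its first coordinate is an integer strictly between those of its neighbors. Hence there are only finitely many insertions, and the procedure terminates. A nondominated point missing from the final list would lie in the box of two neighbors. But by (2) and Lemma 2.1, a pair is marked only if its box is empty. □

Integrality enters only through the fact that distinct values of an objective differ by at least 1. A general minimum gap $\Delta>0$ is handled by dividing all outcomes by $\Delta$ and using the test $\min\{x,y\}<2$ in Step 1, since Theorem 2.3 allows real $x$ and $y$.

## 3. More than two criteria

The proof carries over to any $k\ge2$. Let $b\in\mathbb R^k$ with all $b_i\ge2$, let $e^i$ be the $i$-th unit vector, and put

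$$\bar z:=(b_1-1,\dots,b_k-1),\qquad \delta(w,\rho):=\min_i\|b_ie^i\|-\|\bar z\|.$$

For integer $b$, the margin is positive exactly when every point of $\mathbb Z^k_{\ge0}$ with $z_i<b_i$ for all $i$ has a smaller norm than every other point of $\mathbb Z^k_{\ge0}$. Define

$$r_i:=\sum_{j\ne i}(b_j-1),\qquad \beta:=\max_i b_ir_i,\qquad H:=\sum_i\frac1{b_i},$$

$$\alpha(\rho):=\frac{1+k\rho}{H},\qquad w_i(\rho):=\frac{\alpha(\rho)}{b_i}-\rho.$$

**Theorem 3.1.** *Let $k\ge2$ and all $b_i\ge2$, and exclude the case $k=2$, $b=(2,2)$. Then statements (a) and (b) of Theorem 2.3 hold with*

$$\rho^*:=\frac1{\beta H-k}.$$

**Proof.** Every $r_i$ is at least 1 and some $r_i$ exceeds 1, so $\beta H\ge\sum_i r_i>k$.

For admissible $(w,\rho)$, let $m:=\min_i(w_i+\rho)b_i$. Summing the inequalities $w_i+\rho\ge m/b_i$ gives $m\le\alpha(\rho)$, with equality only for $w=w(\rho)$. Since $\|\bar z\|=\max_i\{(w_i+\rho)(b_i-1)+\rho r_i\}$, we obtain

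$$\delta(w,\rho)\le\min_i\Big\{\frac m{b_i}-\rho r_i\Big\}\le\min_i\frac{\alpha(\rho)-\rho b_ir_i}{b_i},$$

with equality throughout if and only if $w=w(\rho)$. The last expression has the sign of $\alpha(\rho)-\rho\beta=(1-\rho/\rho^*)/H$, which proves (b).

For $0\le\rho\le\rho^*$, that expression is nonnegative, so $w_i(\rho)\ge\rho(r_i-1)\ge0$ for all $i$. The weights $w(\rho)$ sum to 1 and satisfy $w_i(\rho)+\rho>0$. They are therefore admissible, and (a) follows from the equality case. □

## 4. Conclusion

The parameter theorem of Dächert, Gorski and Klamroth follows from one comparison: for fixed $\rho$, no admissible weights have a larger margin than the bound (6), and the balanced weights attain it whenever they are admissible. The threshold, the extremal weights and their uniqueness are then read off from the linear expression (9).

As in [4], the threshold is a worst-case statement about a box whose lower corner is the reference point. Additional knowledge about a particular outcome set may permit larger values of $\rho$.
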